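\documentclass[11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\begin{frontmatter}

\title{When does Helmholtz's theorem yield a synchronization Hamiltonian? An exact linear criterion and generic nonlinear nonexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common way to assign an energy to a neuron model, or to its synchronization error, is to split the vector field into divergence-free and gradient parts and take a first integral of the former. We study when this construction can certify stability, allowing every possible splitting. For linear error dynamics with bounded time-dependent coefficients, a uniformly definite and strictly dissipated quadratic Hamiltonian exists if and only if the system is uniformly exponentially stable and its divergence is uniformly negative. For smooth autonomous nonlinear fields, a definite Hamiltonian exists to every finite order at each point of nonzero curl. Nevertheless, in every dimension $n\ge3$, a generic smooth field has no smooth Hamiltonian with a nondegenerate local minimum, on any open set and for any splitting. In odd dimensions $n\ge3$ the failure is robust: an open and dense set of fields cannot even be approximated, in H\"older norm, by fields with a single-well Hamiltonian of prescribed size in a bounded region. Perturbing only the voltage equation of the 5D memristive Hindmarsh--Rose neuron suffices to enter this set. We deduce positive error floors, under fixed regularity bounds, for single-well port-Hamiltonian networks with Helmholtz structure in these dimensions.
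\end{abstract}

\begin{keyword}
synchronization \sep memristive neurons \sep Lyapunov function \sep Hamiltonian function \sep Helmholtz decomposition \sep generic properties \sep port-Hamiltonian neural networks
\end{keyword}
\end{frontmatter}

\section{Introduction}

Two coupled chaotic neurons synchronize completely when the difference of their states tends to zero. A Lyapunov function for this difference proves convergence, but such functions are hard to find and seldom have a physical meaning. It is therefore natural to look for an energy that can be derived from the equations and that decreases as the neurons synchronize.

Sarasola et al.~\cite{Sarasola} proposed a construction based on Helmholtz's theorem. One writes the vector field as $F=F_c+F_d$, with $F_c$ divergence-free and $F_d$ curl-free, and solves $F_c\cdot\nabla H=0$. The resulting Hamiltonian obeys the rate identity $\dot H=F_d\cdot\nabla H$. The method has been applied to neurons and chaotic oscillators~\cite{Torrealdea,Ma}, and $H$ has been advocated as a replacement for a Lyapunov function~\cite{Yamakou,Zhou}. Babaeian and Yamakou~\cite{BY} computed such a function for the linearized error system of two five-dimensional memristive Hindmarsh--Rose (HR) neurons. Their Hamiltonian is indefinite, but numerical comparisons led them to suggest that the construction can certify stability.

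The same structure is used as a prior in machine learning. Course, Evans and Nair~\cite{Course} constrain a model $(J-R)\nabla H$ through the Helmholtz decomposition. The port-Hamiltonian physics-informed neural network (pH--PINN) of~\cite{BY} penalizes $F_c\cdot\nabla H$ during training. Both approaches presuppose that a suitable $H$ exists.

Without the Helmholtz constraints, existence is not an issue: every strict Lyapunov function yields a generalized gradient representation away from equilibria~\cite{Barta}. With them, the difficulty is that the splitting is far from unique. Any harmonic gradient can be moved from $F_d$ to $F_c$, so a failure for one splitting says nothing about the others. Genericity theorems for incompressible flows~\cite{Robinson,Bessa} concern one field at a time and do not control this infinite-dimensional family. Suda~\cite{Suda} and Lee and Trutnau~\cite{LT} study the related question of whether the \emph{potential} of the gradient part yields a Lyapunov function. In the present problem $H$ is a separate unknown. We are not aware of an earlier result that decides its existence over all splittings.

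We obtain three main results.
\begin{enumerate}
\item For bounded linear error dynamics along an arbitrary trajectory, a quadratic Hamiltonian certificate exists exactly when the system is uniformly exponentially stable and has uniformly negative divergence. It is given by an explicit formula (Theorem~\ref{thm:linear}).
\item For a smooth autonomous field, the harmonic freedom removes every obstruction of finite order at a point of nonzero curl (Theorem~\ref{thm:formal}).
\item In every dimension $n\ge3$, a generic smooth field has no exact smooth Hamiltonian with a nondegenerate minimum (Theorem~\ref{thm:generic}). For odd $n\ge3$, nonexistence of a single well of prescribed size in a bounded region holds on an open and dense set, even for $C^1$ Hamiltonians (Theorem~\ref{thm:odd}).
\end{enumerate}
The mechanism behind the third result is as follows. An energy well forces $F_c$ to have a continuum of zeros or of periodic orbits. We construct a single small perturbation that destroys such continua for all splittings of bounded size at once.

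Section~\ref{sec:model} introduces the model and the definitions. Section~\ref{sec:linear} treats the linearized error system, and Section~\ref{sec:nonlinear} the nonlinear problem. Section~\ref{sec:learning} draws consequences for coupled neurons and for learning. Section~\ref{sec:summary} summarizes the results and states what remains open.

\section{Mathematical model and Helmholtz Hamiltonians}\label{sec:model}

Our guiding example is the neuron $\dot X=F(X)$, $X=(x,y,z,u,\phi)$, of~\cite{BY}:
\begin{equation}\label{eq:HR}
\left\{
\begin{aligned}
\dot x&=y-ax^3+bx^2+k(h+fu^2)x+\rho\phi x+I,\\
\dot y&=c-dx^2-y,\\
\dot z&=r[s(x+x_r)-z],\\
\dot u&=-u+m(|u+1|-|u-1|)+x,\\
\dot\phi&=x-q\phi .
\end{aligned}\right.
\end{equation}
The parameter values play no role below, and we reuse their letters. Let $\mathbf e_1$ be the first coordinate vector. If two neurons with states $X$ and $X+e$ are joined by a gap junction of strength $g_e$, then
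\begin{equation}\label{eq:error}
\dot e=F(X+e)-F(X)-2g_e\,\mathbf e_1\mathbf e_1^{\T}e .
\end{equation}

\begin{definition}[Helmholtz Hamiltonian]\label{def:H}
Let $F$ be a continuous vector field on an open set $\Omega\subset\R^n$. A \emph{conservative part} of $F$ on $\Omega$ is a continuous field $V$ such that $\dv V=0$ in distributions and $F-V=\nabla U$ for some $U\in C^1(\Omega)$. A function $H\in C^1(\Omega)$ is a \emph{Helmholtz Hamiltonian} of $F$ if $V\cdot\nabla H=0$ for some conservative part $V$.
\end{definition}

Thus $V$ and $\nabla U$ are the fields $F_c$ and $F_d$ of the introduction. Two conservative parts differ by the gradient of a harmonic function, and adding a gradient to $F$ does not change its conservative parts. Each of them satisfies
\begin{equation}\label{eq:elliptic}
\Delta V_i=\sum_j\partial_j(\partial_jF_i-\partial_iF_j).
\end{equation}
If the curl $(\partial_jF_i-\partial_iF_j)$ is smooth, then $V$ is smooth, and an $L^2$ bound on $V$ gives interior bounds on all its derivatives. This applies to Eq.~\eqref{eq:HR}, because the switching term is a gradient.

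A Hamiltonian used as a stability certificate has a minimum and no other critical point nearby, since $\dot H$ vanishes at every critical point.

\begin{definition}[Well]\label{def:well}
Let $D\subset\R^n$ be a ball. A field has a \emph{well of radius $\varrho$ in $D$} if there are an open set $\Omega$ with $B(x_0,\varrho)\subset\Omega\subset D$ and a proper Helmholtz Hamiltonian $H:\Omega\to[0,c)$, $0<c\le\infty$, such that $H(x_0)=0$ and $x_0$ is the only critical point of $H$.
\end{definition}

Here \emph{proper} means that $\{H\le c'\}$ is compact for $c'<c$. We call a local minimum \emph{isolated} if it is an isolated critical point, and \emph{nondegenerate} if the Hessian there is positive definite. After subtracting a constant, a Helmholtz Hamiltonian with an isolated minimum restricts to a well of some radius.

Spaces of smooth functions on $\R^n$ carry the topology of locally uniform convergence of all derivatives. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

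\section{Synchronization and its Hamiltonian: the linearized error system}\label{sec:linear}

Linearizing Eq.~\eqref{eq:error} along a bounded synchronous solution $X(t)$, $t\in\R$, gives
\begin{equation}\label{eq:lin}
\dot e=A(t)e,\qquad A(t)=DF(X(t))-2g_e\,\mathbf e_1\mathbf e_1^{\T}.
\end{equation}
At $|u|=1$ we use either one-sided derivative. In this section $A$ may be any bounded measurable matrix function on $\R$. Let $\Phi(s,t)$ be its transition matrix from time $t$ to time $s$. The system is \emph{uniformly exponentially stable} if $\|\Phi(s,t)\|\le Ce^{-\gamma(s-t)}$ for all $s\ge t$ and some $C,\gamma>0$.

The rate identity in~\cite{BY} is computed with the coefficients frozen. To make it valid along a moving trajectory, we include the time dependence of $H$.

\begin{definition}[Synchronization Hamiltonian]\label{def:sync}
Let $P(t)$ be symmetric, Lipschitz, bounded and uniformly positive definite. Then $H(t,e)=\frac12e^{\T}P(t)e$ is a \emph{synchronization Hamiltonian} if there is a splitting $A=A_c+S$, with $\tr A_c(t)=0$ and $S(t)$ symmetric, such that $H$ is constant along solutions of $\dot e=A_c(t)e$. Equivalently, $dH/dt=\nabla H\cdot Se$ along Eq.~\eqref{eq:lin}. It is a \emph{certificate} if, in addition, $dH/dt\le-\gamma|e|^2$ almost everywhere for some $\gamma>0$.
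\end{definition}

\begin{theorem}[Exact linear criterion]\label{thm:linear}
Let $A$ be bounded and measurable on $\R$.
\begin{enumerate}
\item[(i)] A matrix function $P$ with the regularity and bounds of Definition~\ref{def:sync} defines a synchronization Hamiltonian if and only if $\det P$ is constant. The splitting is then determined by $P$.
\item[(ii)] A certificate exists if and only if Eq.~\eqref{eq:lin} is uniformly exponentially stable and $\esssup_t\tr A(t)<0$. In that case one may take
\begin{equation}\label{eq:P}
P(t)=\int_{\tau(t)}^\infty\Phi(s,t)^{\T}\Phi(s,t)\,ds,
\end{equation}
where $\tau(t)$ is the unique lower limit for which $\det P(t)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conservation along $\dot e=(A-S)e$ means that
\begin{equation}\label{eq:sylv}
\dot P+A^{\T}P+PA=SP+PS .
\end{equation}
Since $P>0$, this equation has exactly one symmetric solution $S$. Multiplying by $P^{-1}$ and taking traces gives $\frac{d}{dt}\log\det P=-2\tr(A-S)$. This proves (i).

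A certificate is a uniform quadratic Lyapunov function, so it implies uniform exponential stability. It also gives $SP+PS\le-2\gamma I$. Hence
\[
\tr A=\tr S=\tfrac12\tr\big(P^{-1}(SP+PS)\big)\le-\gamma\tr P^{-1},
\]
and the right-hand side is uniformly negative.

Conversely, assume both conditions. The matrix $P_0(t)=\int_t^\infty\Phi(s,t)^{\T}\Phi(s,t)\,ds$ is bounded and uniformly positive definite, and $\dot P_0+A^{\T}P_0+P_0A=-I$. Therefore
\[
\ell(\tau)=\log\det P_0(\tau)+2\int_0^\tau\tr A
\quad\text{satisfies}\quad \ell'(\tau)=-\tr P_0(\tau)^{-1},
\]
which lies between two negative constants. With lower limit $\tau$, the integral in Eq.~\eqref{eq:P} equals $\Phi(\tau,t)^{\T}P_0(\tau)\Phi(\tau,t)$. By Liouville's formula, its determinant is one exactly when $\ell(\tau)=2\int_0^t\tr A$. This defines a unique Lipschitz function $\tau(t)$, with
\[
\dot\tau=\frac{-2\tr A(t)}{\tr P_0(\tau)^{-1}}\ge c>0 .
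\]
Since $\ell(\tau(t))-\ell(t)=-\log\det P_0(t)$, the difference $\tau(t)-t$ is bounded. So $\Phi(\tau(t),t)$ and its inverse are bounded, and $P$ has the properties required in Definition~\ref{def:sync}. Differentiating Eq.~\eqref{eq:P} gives
\[
\dot P+A^{\T}P+PA=-\dot\tau\,\Phi(\tau,t)^{\T}\Phi(\tau,t),
\]
which is uniformly negative definite. By (i), $P$ defines a certificate.
\end{proof}

\begin{remark}
For the neuron pair, the trace condition reads $g_e>\frac12\esssup_t\dv F(X(t))$. Formula~\eqref{eq:P} commutes with time shifts, so $P(t)$ is a function of the state $X(t)$. In general the trace condition does not follow from stability, as $A(t)=(2\sin t-1)I$ shows. For $n\ge2$ certificates are never unique up to scale, since every Lipschitz-small change of $P$ that preserves its determinant gives another one.
\end{remark}

\section{Hamiltonians of nonlinear vector fields}\label{sec:nonlinear}

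We now consider autonomous fields and write $x$ for a point of $\R^n$. This setting covers a single neuron. It also covers the nonlinear error field~\eqref{eq:error} with $X$ frozen, which is the convention of~\cite{BY}.

\subsection{Existence to every finite order}

\begin{theorem}[No obstruction of finite order]\label{thm:formal}
Let $n\ge2$, let $F$ be smooth near $0$, and suppose that $DF(0)$ is not symmetric. For almost every positive definite $P$ and every $N$, there are a conservative part $V$ near $0$ and a polynomial $H=\frac12x^{\T}Px+O(|x|^3)$ such that
\[
V\cdot\nabla H=O(|x|^N).
\]
If $F(0)=0$ and $DF(0)$ is Hurwitz, then $P$ can be chosen so that $H$ is a strict local Lyapunov function of $F$.
\end{theorem}

\begin{proof}
Let $M\ne0$ be the skew part of $DF(0)$. For $P>0$, let $K$ be the skew solution of $KP+PK=2M$. Then $KP$ has trace zero and skew part $M$, and its flow preserves $x^{\T}Px$. Put $m=\lfloor n/2\rfloor$.

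\smallskip
\noindent\textit{Step 1: choice of $P$.} We claim that almost every $P$ satisfies the following conditions.
\begin{enumerate}
\item[(a)] The eigenvalues of $PK$ are $\pm i\omega_1,\dots,\pm i\omega_m$, together with $0$ if $n$ is odd, and the $\omega_j$ are rationally independent.
\item[(b)] Every complex eigenvector $\zeta$ of $PK$ satisfies $\zeta^{\T}\zeta\ne0$.
\end{enumerate}
Each integer relation among the $\omega_j$, taken up to signs and permutations, is an algebraic condition on $PK$. So is the failure of (b). Since $PK$ is rational in $P$, it suffices to find a limit of matrices $PK$ that satisfies (a) and (b).

Choose an orthonormal basis in which all off-diagonal entries of $M$ are nonzero. Group the indices into blocks: first a singleton if $n$ is odd, then $m$ pairs. Let $P$ be $1$ on the singleton and $\lambda^j\operatorname{diag}(1,s_j)$ on the $j$th pair. For diagonal $P$ we have $(PK)_{ab}=2M_{ab}p_a/(p_a+p_b)$. As $\lambda\to\infty$, this tends to a block lower triangular matrix whose $2\times2$ diagonal blocks are
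\[
\frac{2\mu_j}{1+s_j}\begin{pmatrix}0&1\\-s_j&0\end{pmatrix},\qquad \mu_j\ne0 .
\]
The frequencies are $2|\mu_j|\sqrt{s_j}/(1+s_j)$. An eigenvector for the $j$th frequency vanishes on earlier blocks and equals $(1,\pm i\sqrt{s_j})$ on the $j$th. The later diagonal blocks are invertible, so this eigenvector tends to a nonzero real vector as $s_j\to0$. Choosing $s_m,s_{m-1},\dots,s_1$ successively small, with rationally independent frequencies, gives (a) and (b).

\smallskip
\noindent\textit{Step 2: the homological equation.} Fix such a $P$. We show that every homogeneous polynomial $R$ of degree $j\ge3$ with zero integral over $\{x^{\T}Px\le1\}$ has the form
\begin{equation}\label{eq:hom}
R=KPx\cdot\nabla H_j+Px\cdot\nabla h_j,\qquad\Delta h_j=0,
\end{equation}
with $H_j$ and $h_j$ homogeneous of degree $j$. We may work over $\C$ and take real parts at the end.

Use $P^{1/2}x$ as the new variable. The two operators become $Bx\cdot\nabla$ and $Px\cdot\nabla$, where $B=P^{1/2}KP^{1/2}$ is skew. The Laplacian becomes $q(\partial)$, with $q(\eta)=\eta^{\T}P\eta$. By (b), $q$ is nonzero on every eigenvector of $B$.

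Every linear functional on polynomials of degree $j$ is $R\mapsto\Theta(\partial)R$ for a homogeneous polynomial $\Theta$ of that degree. Suppose that it annihilates all right-hand sides of Eq.~\eqref{eq:hom}. Varying $H_j$ gives $B\eta\cdot\nabla\Theta=0$. Taking $h_j=(\eta\cdot x)^j$ gives
\begin{equation}\label{eq:cone}
P\eta\cdot\nabla\Theta(\eta)=0\quad\text{whenever }q(\eta)=0 .
\end{equation}
By (a), $\Theta$ is invariant under the torus generated by $B$, and hence under its complexification $(\C^*)^m$. An element $t$ of this group acts by a complex orthogonal matrix. It multiplies the eigen-coordinates $\eta_{\pm k}$ by $t_k^{\pm1}$ and fixes $\ker B$.

The map $(t,\eta)\mapsto q(t\eta)$ is a submersion for $\eta\ne0$. By Sard's theorem, for almost every $\eta$, zero is a regular value of the Laurent polynomial $L(t)=q(t\eta)$, which therefore has no repeated factor. Fix such an $\eta$ with all eigen-coordinates nonzero, and put $v=\nabla\Theta(\eta)$. Since $\nabla\Theta(t\eta)=tv$, Eq.~\eqref{eq:cone} shows that $L$ divides $L_1(t)=(t\eta)^{\T}P(tv)$.

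The coefficients of $t_k^{\pm2}$ in $L$ are nonzero. Hence the Newton polytope of $L$ is the convex hull of these exponents, and it contains the Newton polytope of $L_1$. Newton polytopes add under multiplication, so $L_1=\lambda L$ for a constant $\lambda$. Thus
\[
(t\eta)^{\T}P\,t(v-\lambda\eta)=0\quad\text{for all }t.
\]
The coefficients of $t_k^{\pm2}$ show that $v-\lambda\eta\in\ker B$. The constant coefficient then gives $v=\lambda\eta$.

So $\nabla\Theta(\eta)$ is parallel to $\eta$, and $\Theta$ is rotation invariant. The functional is therefore a multiple of the integral over the unit ball. This proves Eq.~\eqref{eq:hom}.

\smallskip
\noindent\textit{Step 3: induction.} Take any conservative part $V$ near $0$. After adding the gradient of a harmonic quadratic polynomial, we have $V(0)=0$ and $DV(0)=KP$. Start with $H=\frac12x^{\T}Px$, and suppose that $V\cdot\nabla H=R+O(|x|^{j+1})$ with $R$ homogeneous of degree $j\ge3$. On a small sublevel set around $0$,
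\[
\int_{H<c}V\cdot\nabla H=\int_{H<c}\dv\big((H-c)V\big)=0 .
\]
Rescaling and letting $c\to0$ shows that Step~2 applies to $R$. Replacing $H$ by $H-H_j$ and $V$ by $V-\nabla h_j$ removes $R$ and leaves the lower orders unchanged.

Finally, if $DF(0)$ is Hurwitz, the matrices $P$ with $DF(0)^{\T}P+P\,DF(0)<0$ form a nonempty open set. This gives the last assertion.
\end{proof}

\begin{remark}\label{rem:dense}
For $n=2$, a multiple of the stream function of $V$ is an exact Hamiltonian with a nondegenerate minimum.

For $n\ge3$, the function $H$ becomes exact after a small change of $F$. By the isochore Morse lemma~\cite{CV}, there are volume-preserving coordinates in which $H$ is a smooth function of $|x|^2$ with nonzero derivative at $0$. In these coordinates, the Taylor polynomial $V_N$ of $V$ of degree $N-2$ is divergence-free and tangent to spheres. Add $V_N-V$ to $F$, cut off at a small radius. This change is arbitrarily small in $C^{N-2}$. Hence fields with an exact local Hamiltonian having a nondegenerate minimum are dense in $C^\infty$.
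\end{remark}

\subsection{Robust nonexistence in odd dimensions}

Fix $\alpha\in(0,1)$. Let $\mathcal W(D,\varrho)$ be the closure in $C^\alpha(\overline D)$ of the set of $C^\alpha$ fields that have a well of radius $\varrho$ in $D$.

\begin{theorem}[Open and dense nonexistence]\label{thm:odd}
Let $n\ge3$ be odd, let $D$ be a ball, and let $\varrho>0$. Let $F$ be a locally Lipschitz field on $\R^n$ with smooth curl. Then
\[
\{\psi\in C^\infty(\R^n):\ F+\psi\,\mathbf e_1\notin\mathcal W(D,\varrho)\}
\]
is open and dense. In particular, the smooth fields outside $\mathcal W(D,\varrho)$ form an open and dense set, which contains a dense set of polynomial fields.
\end{theorem}

A \emph{continuum} is a compact connected set. We use two standard facts~\cite[Ch.~5]{Nadler}. First, if a continuum contains $y_0$ and leaves a closed ball centered at $y_0$, then it has a subcontinuum in that ball joining $y_0$ to the boundary. Second, a component of a compact set has arbitrarily small open neighborhoods whose boundaries miss the set.

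The first lemma bounds the harmonic freedom. The second is a parametrized form of the hairy ball theorem.

\begin{lemma}\label{lem:energy}
Let $H:\Omega\to[0,c)$ be a proper Helmholtz Hamiltonian of $F$, with conservative part $V$. Then $\|V\|_{L^2(\{H<c'\})}\le\|F\|_{L^2(\{H<c'\})}$ for all $c'\le c$.
\end{lemma}

\begin{proof}
Write $F-V=\nabla U$. Let $\chi$ be smooth, with $0\le\chi\le1$ and compact support in $[0,c')$. Testing $\dv V=0$ with $\chi(H)U$ and using $V\cdot\nabla H=0$ gives $\int\chi(H)\,V\cdot(F-V)=0$. Apply the Cauchy--Schwarz inequality and let $\chi$ increase to $1$.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $n$ be odd, let $V$ be continuous, and let $H\in C^1$ satisfy $V\cdot\nabla H=0$. Suppose that $x_0$ is a local minimum of $H$ and its only critical point in a closed ball $\overline B$ centered at $x_0$. Then $V$ vanishes on a continuum in $\overline B$ joining $x_0$ to $\partial B$.
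\end{lemma}

\begin{proof}
Let $Z=\{x\in\overline B:V(x)=0\}\cup\{x_0\}$. Suppose that the component of $x_0$ in $Z$ misses $\partial B$. Then there is an open set $O\Subset B$ containing $x_0$ with $\partial O\cap Z=\emptyset$. On $\partial O$, the fields $\cos t\,\nabla H+\sin t\,V$ never vanish. Hence the Brouwer degrees satisfy
\[
\deg(\nabla H,O)=\deg(-\nabla H,O)=-\deg(\nabla H,O).
\]
This is impossible, because a gradient has degree $1$ at an isolated minimum~\cite{Amann}. So the component meets $\partial B$, and $V(x_0)=0$ by continuity.
\end{proof}

The next lemma is the main step. It is a relative of Hurewicz's theorem that generic maps have totally disconnected fibers~\cite{Hurewicz}, made uniform over polynomials with arbitrarily large coefficients. For a scalar function $\varphi$ on $\R^l$, put
\[
\mathcal D\varphi=(\Delta\varphi)\,\mathbf e_1-\nabla\partial_1\varphi .
\]
This field is divergence-free, so it is a conservative part of $(\Delta\varphi)\mathbf e_1$.

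\begin{lemma}\label{lem:light}
Let $l\ge2$ and $N\ge1$. There are a smooth periodic function $\varphi$ on $\R^l$ and constants $R,\eta>0$ with the following property. For every polynomial map $p:\R^l\to\R^l$ of degree at most $N$, the set $\{|\mathcal D\varphi-p|\le\eta\}$ contains no continuum of diameter at least $R$.
\end{lemma}

\begin{proof}
Let $k-1$ be the dimension of the space of such maps $p$. Put $L=2k+3$ and $R=L\sqrt l$. Let $\mathcal Y$ be the set of tuples $\mathbf y=(y^1,\dots,y^k)$ such that $y^1\in[0,L]^l$, each $y^i$ has an integer coordinate, and
\[
1\le|y^i-y^j|_\infty\le2k+2\qquad(i\ne j).
\]
The set $\mathcal Y$ is compact and semialgebraic, of dimension at most $k(l-1)$.

A continuum of diameter at least $R$ has a subcontinuum joining the center of a cube of side $2k+2$ to its boundary, inside that cube. Some coordinate takes $k$ consecutive integer values on this subcontinuum. So, after a translation in $L\mathbb Z^l$, the continuum contains a tuple from $\mathcal Y$.

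Let $\mathcal Z$ be the closure of
\[
\big\{(\mathbf y,p(y^1),\dots,p(y^k)):\ \mathbf y\in\mathcal Y,\ \deg p\le N\big\}.
\]
Polynomial images and closures of semialgebraic sets are semialgebraic and have no larger dimension~\cite[\S2.8]{BCR}. Thus $\mathcal Z$ is a finite union of manifolds of dimension at most $k(l-1)+k-1=kl-1$.

For $v\in\R^l$, the operator $\mathcal D$ sends $\frac12v_1y_2^2-\sum_{j\ge2}v_jy_1y_j$ to the constant field $v$. The points of a tuple in $\mathcal Y$ are distinct modulo $L\mathbb Z^l$. Using cutoffs and the compactness of $\mathcal Y$, we find $L\mathbb Z^l$-periodic functions $\varphi_1,\dots,\varphi_J$ such that
\[
E_{\mathbf y}:\R^J\to\R^{kl},\qquad E_{\mathbf y}a=\Big(\sum_ja_j\mathcal D\varphi_j(y^i)\Big)_{i\le k},
\]
is onto for every $\mathbf y\in\mathcal Y$. The set $\{(\mathbf y,z,a):(\mathbf y,z)\in\mathcal Z,\ E_{\mathbf y}a=z\}$ is then a finite union of manifolds of dimension at most $(kl-1)+(J-kl)<J$. Its projection to $\R^J$ has measure zero.

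Choose $a$ outside this projection, and put $\varphi=\sum_ja_j\varphi_j$. The compact graph $\{(\mathbf y,E_{\mathbf y}a):\mathbf y\in\mathcal Y\}$ is at positive distance from the closed set $\mathcal Z$. Hence there is $\eta>0$ such that $\max_i|\mathcal D\varphi(y^i)-p(y^i)|>\eta$ for all $\mathbf y\in\mathcal Y$ and all $p$. Translations in $L\mathbb Z^l$ preserve $\varphi$ and the space of polynomials, so the lemma follows.
\end{proof}

We use the lemma at a small scale $\delta$. Put
\[
\varphi_\delta(y)=\delta^{N+2}\varphi(y/\delta),\qquad w_\delta=\mathcal D\varphi_\delta=\delta^N(\mathcal D\varphi)(\cdot/\delta).
\]
On a ball of radius $R\delta$, a map bounded in $C^{N+1}$ is within $O(\delta^{N+1})$ of its Taylor polynomial of degree $N$. Lemma~\ref{lem:light} therefore has the following consequence.

\begin{quote}
$(\ast)$ Given $M$, let $\delta$ be sufficiently small. Let $\Gamma$ be a continuum of diameter greater than $2R\delta$, let $y_0\in\Gamma$, and let $g$ have $C^{N+1}$ norm at most $M$ on $\overline B(y_0,R\delta)$. Then $|g-w_\delta|>M\delta^{N+1}$ at some point of $\Gamma\cap\overline B(y_0,R\delta)$.
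\end{quote}

For a ball $B$, we write $\lambda B$ for the concentric ball dilated by $\lambda$.

\begin{proposition}\label{prop:zeros}
Let $n\ge2$, and let $F$ be locally Lipschitz with smooth curl. Fix $D$, $\varrho$, $K$ and an integer $r\ge0$. There are smooth functions $\psi$ of arbitrarily small $C^r(\R^n)$ norm, each with an $\varepsilon>0$, for which the following holds. Let $B\subset D$ be any ball of radius $\varrho$, and let $\|\widetilde F-F-\psi\mathbf e_1\|_{C^\alpha(B)}\le\varepsilon$. If $\widetilde V$ is a conservative part of $\widetilde F$ on $B$ with $\|\widetilde V\|_{L^2(B)}\le K$, then $\widetilde V$ does not vanish on any continuum of diameter at least $1/K$ in $\frac12\overline B$.
\end{proposition}

\begin{proof}
Take $l=n$, $N=r+1$, $\psi=\Delta\varphi_\delta$ and $\varepsilon=\delta^{N+1}$. Then $\|\psi\|_{C^r}=O(\delta)$.

Put $G=\widetilde F-F-\psi\mathbf e_1$. Let $\chi$ be a cutoff supported in $B$ and equal to $1$ on $\frac78B$. Using the Newton potential, set $\beta=G-\nabla\Delta^{-1}\dv(\chi G)$. This is a conservative part of $G$ on $\frac78B$, and the Schauder estimate gives $\|\beta\|_\infty=O(\delta^{N+1})$.

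Hence $V=\widetilde V-w_\delta-\beta$ is a conservative part of $F$ on $\frac78B$, with $L^2$ norm at most $K+1$ for small $\delta$. By Eq.~\eqref{eq:elliptic}, every derivative of $V$ is bounded on $\frac34B$, independently of $\delta$, $B$ and $\widetilde V$. At a zero of $\widetilde V$ we have $|-V-w_\delta|=O(\delta^{N+1})$. For small $\delta$, statement $(\ast)$ with $g=-V$ excludes the continuum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
The set is open because $\mathcal W(D,\varrho)$ is closed. For density, it suffices to approximate $\psi=0$, since $F$ is arbitrary. Apply Proposition~\ref{prop:zeros} with $K\ge\|F\|_{L^2(D)}+1+2/\varrho$.

Suppose that a field $\widetilde F$ close to $F+\psi\mathbf e_1$ in $C^\alpha(\overline D)$ has a well of radius $\varrho$ at $x_0$, with conservative part $\widetilde V$. By Lemma~\ref{lem:energy}, $\|\widetilde V\|_{L^2(B(x_0,\varrho))}\le K$. By Lemma~\ref{lem:zeros}, $\widetilde V$ vanishes on a continuum of diameter at least $\varrho/2$ in $\overline B(x_0,\varrho/2)$. This contradicts the proposition.
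\end{proof}

For global Hamiltonians of power growth, the same two lemmas give explicit examples.

\begin{proposition}[Hopfield and Thomas systems]\label{prop:example}
Let $n\ge3$ be odd, and let
\[
F_i(x)=a_i(x_i)+\sum_jT_{ij}\,\sigma(x_j),
\]
where $T$ is invertible with zero diagonal, the $a_i$ are continuous, and $\sigma$ is continuous, bounded and not constant on any interval. Then $F$ has no Helmholtz Hamiltonian on $\R^n$ that has an isolated minimum and satisfies $c|x|^p\le H(x)\le C|x|^p$ for large $|x|$, with $c,C,p>0$.
\end{proposition}

\begin{proof}
The field $w=T\sigma(x)$ is bounded and divergence-free, and $F-w$ is a gradient. Suppose that $H$ exists, with conservative part $V$. Lemma~\ref{lem:energy}, applied to $w$ and $H-\min H$, gives $\int_{B(0,R)}|V|^2=O(R^n)$. The components of $V-w$ are harmonic, so they are constant. On a connected set of zeros of $V$, each $\sigma(x_j)$ is therefore constant, and hence so is each $x_j$. This contradicts Lemma~\ref{lem:zeros}.
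\end{proof}

The choice $\sigma=\tanh$ gives Hopfield networks~\cite{Hopfield}. Another example is Thomas' system~\cite{Thomas}, $\dot x_i=-\lambda x_i+\sin x_{i+1}$ with $i\in\mathbb Z/3$. For $\lambda>1$ it has the global strict Lyapunov function $|x|^2$.

\subsection{Generic nonexistence in every dimension $n\ge3$}

\begin{theorem}[Generic nonexistence]\label{thm:generic}
Let $n\ge3$. A generic $F\in C^\infty(\R^n,\R^n)$ has, on no open set, a $C^\infty$ Helmholtz Hamiltonian with a nondegenerate minimum. If $n$ is odd, it has no $C^1$ Helmholtz Hamiltonian with an isolated minimum.
\end{theorem}

By Remark~\ref{rem:dense}, the theorem is false for $n=2$, and ``generic'' cannot be replaced by ``open and dense''.

In even dimensions a well need not force a continuum of zeros, and periodic orbits take their place. The next lemma adapts the method behind Moser's extension of the Lyapunov center theorem~\cite{Moser}. We need to allow zero eigenvalues and to obtain a connected family.

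\begin{lemma}\label{lem:center}
Let $n$ be even. Let $V$ and $H$ be smooth near $0$, with $V\cdot\nabla H=0$. Suppose that $0$ is a nondegenerate minimum of $H$ and that $DV(0)\ne0$. Then every neighborhood of $0$ contains one of the following:
\begin{enumerate}
\item[(i)] a continuum of zeros of $V$ with more than one point;
\item[(ii)] a family of distinct nonstationary periodic orbits, continuously parametrized by a continuum with more than one point, whose minimal periods vary continuously.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Morse lemma we may assume that $H=|x|^2$. Then $V(0)=0$, and $A=DV(0)$ is skew and nonzero. Rescale time so that its largest frequency is $1$. Put $E_0=\ker A$, $E_1=\ker(A^2+I)$ and $E=E_0\oplus E_1$. The circle acts on the unit sphere $S(E)$ by $\xi\mapsto e^{sA}\xi$. Subscripts $0$ and $1$ denote components in $E_0$ and $E_1$. Set $V_\rho(x)=V(\rho x)/\rho$, extended smoothly by $Ax$ at $\rho=0$.

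We look for $2\pi$-periodic solutions of $\tau x'=V_\rho(x)$. On $2\pi$-periodic functions, $d/ds-A$ is skew-adjoint and Fredholm, with kernel $\{e^{sA}\xi:\xi\in E\}$. Apply the Lyapunov--Schmidt reduction for $\xi\in S(E)$, $\tau$ near $1$ and $0\le\rho\le\rho_0$. It gives a unique loop $x$ near $e^{sA}\xi$ whose orthogonal projection on the kernel is $e^{sA}\xi$ and which satisfies
\begin{equation}\label{eq:LS}
\tau x'-V_\rho(x)=e^{sA}b,\qquad b\in E .
\end{equation}
The vector $b$ is smooth and equivariant, and has the form $b=(\tau-1)A\xi+\rho\,b^*(\xi,\tau,\rho)$. Multiplying Eq.~\eqref{eq:LS} by $x$ and integrating over a period gives $b\cdot\xi=0$.

If $\xi_1=0$, uniqueness shows that $x$ is constant, that $b_1=0$, and that $b$ does not depend on $\tau$. Hence $|b_1^*|+|\partial_\tau b_1^*|\le C|\xi_1|$. For $\xi_1\ne0$ and small $\rho_0$, the equation
\[
b\cdot A\xi=(\tau-1)|\xi_1|^2+\rho\,b_1^*\cdot A\xi_1=0
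\]
therefore has a unique solution $\tau=1+O(\rho)$, continuous in $(\xi,\rho)$. Substituting it gives a field $b(\xi,\rho)$ that is continuous on all of $S(E)\times[0,\rho_0]$. This field is equivariant, is orthogonal to $\xi$ and $A\xi$, and satisfies $|b_1|\le\frac12|\xi_1|$.

The maps $\xi\mapsto(\xi+b)/|\xi+b|$ descend to a homotopy of $Q=S(E)/S^1$ that starts at the identity. At a fixed point, $\xi+b=\lambda e^{sA}\xi$ with $\lambda>0$. If $\xi_1\ne0$, then $b\cdot A\xi=0$ gives $\sin s=0$, and $|b_1|\le\frac12|\xi_1|$ excludes $s=\pi$. So in all cases $b$ is parallel to $\xi$, and hence $b=0$.

The polyhedron $Q$ is the join of $S(E_0)$ and $\C P^{\nu-1}$, where $2\nu=\dim E_1>0$. Since $\dim E_0$ is even, the Euler characteristic of $Q$ is $\nu\ne0$. For a homotopy of self-maps of a compact polyhedron with nonzero Lefschetz number, the fixed-point set contains a continuum joining the two ends. This is Browder's continuation principle for the fixed point index~\cite{Browder,GD}. We obtain a continuum $\mathcal C\subset Q\times[0,\rho_0]$ on which $b=0$ and which meets both ends.

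Each point of $\mathcal C$ gives a solution $\rho x(\tau t)$ of $\dot x=V(x)$. If $\xi_1=0$ at every point of $\mathcal C$ with $\rho>0$, these solutions form a continuum as in (i). Otherwise, take a small nontrivial subcontinuum on which $\rho>0$ and $\xi_1\ne0$. The first Fourier coefficient of $x$ is then nonzero, so the minimal period is $2\pi/\tau$. The orbit determines $\rho\xi$ up to the circle action, so distinct parameters give distinct orbits. This is (ii).
\end{proof}

To exclude (ii), fix a ball $B$ and a number $K$. Fix also concentric closed $(n-1)$-dimensional cubes $\Sigma'\subsetneq\Sigma\subset\frac12B$, lying in a hyperplane normal to a coordinate axis. Let $\mathcal P$ be the set of smooth fields that have a conservative part on $B$ with the following properties:
\begin{itemize}
\item its $L^2(B)$ norm is at most $K$, and its normal component on $\Sigma$ has modulus at least $1/K$;
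\item there is a continuum $\Gamma\subset\Sigma'$ of diameter at least $1/K$, each point of which lies on a periodic orbit that has minimal period at most $K$, stays in $\frac12B$, and meets $\Sigma$ at only one point.
\end{itemize}

\begin{proposition}\label{prop:periodic}
For $n\ge3$, the set $\mathcal P$ is nowhere dense.
\end{proposition}

\begin{proof}
Fix a smooth field $F$ and an integer $r\ge0$. Use coordinates $(s,y)\in\R\times\R^{n-1}$ with $\Sigma\subset\{s=0\}$. We treat the case of a positive normal component; the other sign is symmetric.

Apply Lemma~\ref{lem:light} with $l=n-1$ and $N=2r+3$. Let $\zeta(y)$ be a cutoff supported in the interior of $\Sigma$ and equal to $1$ near $\Sigma'$. Let $\chi\ge0$ be smooth and supported in $(0,1)$, with integral $1$. The field
\[
w(s,y)=\delta^{-2}\chi(s/\delta^2)\,\big(0,\mathcal D(\zeta\varphi_\delta)(y)\big)
\]
is divergence-free, and $\|w\|_{C^r}=O(\delta)$.

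Suppose that $\widetilde F\in\mathcal P$ is within $\delta^{N+1}$ of $F+w$ in $C^\alpha(B)$, with conservative part $\widetilde V$ and continuum $\Gamma$. As in Proposition~\ref{prop:zeros},
\[
\widetilde V=V+w+\beta,\qquad\|\beta\|_\infty=O(\delta^{N+1}),
\]
where every derivative of $V$ is uniformly bounded on $\frac34B$. Let $V_s$ be the normal component of $V$.

Fix $y_0\in\Gamma$, of period $T_0$. Orbits of $V$ or $\widetilde V$ that start within $R\delta$ of $(0,y_0)$ stay $O(\delta)$-close to its periodic orbit for $|t|\le K+1$. By transversality, following $V$ backward for a time $T_0+O(\delta)$ defines a return map $\Pi:\overline B(y_0,R\delta)\to\Sigma$, uniformly bounded in $C^{N+1}$. Each periodic orbit meets $\Sigma$ only once, so the points of $\Gamma\cap\overline B(y_0,R\delta)$ have periods $T_0+O(\delta)$.

Let $y$ be such a point. Every point in the support of $w$ flows backward onto $\Sigma$ in time $O(\delta^2)$. Thus the orbit of $y$ meets this support during only one passage per period, through the slab $0\le s\le\delta^2$. Follow $\widetilde V$ from $(0,y)$ across the slab, and then follow $V$ backward to a point $(0,y^*)$.

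During the passage the transverse position changes by $O(\delta^2)$. So $w_\delta$ changes by $O(\delta^{N+1})$, and $V_s$ changes by $O(\delta^2)$. Using $s$ as the independent variable, Gronwall's inequality gives
\[
y^*=y+\frac{w_\delta(y)}{V_s(0,y)}+O(\delta^{N+1}).
\]
For the rest of its period the orbit follows $V+\beta$, and it ends at $(0,y)$. Hence $\Pi(y)=y^*+O(\delta^{N+1})$. It follows that
\[
g(y):=V_s(0,y)\big(\Pi(y)-y\big)=w_\delta(y)+O(\delta^{N+1})
\quad\text{on }\Gamma\cap\overline B(y_0,R\delta).
\]
For small $\delta$ this contradicts $(\ast)$. So a neighborhood of $F+w$ misses $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For odd $n$, intersect the open dense sets of Theorem~\ref{thm:odd} over $D=B(0,k)$ and $\varrho=1/k$, $k\ge1$.

Let $n\ge4$ be even. Symmetric matrices have codimension $n(n-1)/2>n$. By jet transversality, the curl of a generic field vanishes nowhere. Then $DV$ vanishes nowhere, for every conservative part $V$.

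Now remove two countable families of nowhere dense sets. The first consists of the sets $\mathcal P$ with rational data. The second has one member for each rational ball $B$ and integer $K$. That member is the set of fields with a conservative part of $L^2(B)$ norm at most $K$ that vanishes on a continuum of diameter at least $1/K$ in $\frac12\overline B$. It is nowhere dense by Proposition~\ref{prop:zeros}.

Suppose that a remaining field has a smooth Helmholtz Hamiltonian with a nondegenerate minimum $x_0$. Choose a rational ball $B$, relatively compact in the domain of $H$, with $x_0\in\frac12B$. Apply Lemma~\ref{lem:center} inside $\frac12B$. Alternative (i) puts the field in a set of the second family.

In alternative (ii), take one orbit of the family. Choose a small rational cube $\Sigma$ that it crosses exactly once, transversally and in the interior of $\Sigma'$. Nearby orbits of the family do the same. A small subcontinuum of parameters then gives a continuum $\Gamma\subset\Sigma'$ of positive diameter. So the field belongs to $\mathcal P$ for large $K$. Both alternatives are impossible.
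\end{proof}

\section{Consequences for coupled neurons and port-Hamiltonian networks}\label{sec:learning}

\subsection{The nonlinear error system}

For frozen $X$, the field~\eqref{eq:error} differs from $e\mapsto F(X+e)$ by a gradient. The two fields therefore have the same Helmholtz Hamiltonians, whatever the coupling strength. Applying Theorem~\ref{thm:odd} with $n=5$, $D=B(0,k)$ and $\varrho=1/k$ for all $k$ gives the following result.

\begin{corollary}\label{cor:neuron}
Add a generic smooth current $\psi(X)$ to the voltage equation in Eq.~\eqref{eq:HR}. Then there is no frozen state $X$ and no coupling strength $g_e$ for which the error field~\eqref{eq:error} has a Helmholtz Hamiltonian with an isolated minimum.
\end{corollary}

The frozen linearization, in contrast, admits every positive definite quadratic form as a Hamiltonian, by Theorem~\ref{thm:linear}(i). Finding a Hamiltonian for the linearized system thus gives no evidence that the nonlinear system has one.

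\subsection{Error floors for structured networks}

Consider models $F_\theta=(J_\theta-R_\theta)\nabla H_\theta$ in which $J_\theta$ is skew, $J_\theta\nabla H_\theta$ is divergence-free, and $R_\theta\nabla H_\theta$ is a gradient. Then $H_\theta$ is a Helmholtz Hamiltonian of $F_\theta$. Part (i) below applies to these models. Part (ii) concerns the conservation penalty of the pH--PINN, integrated over the error region.

\begin{corollary}\label{cor:floor}
Let $n\ge3$ be odd, let $D$ be the unit ball, and let $L\ge1$. For every $F$ in an open and dense set of smooth fields there is $\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Every $L$-Lipschitz field $F_\theta$ with a well of radius $1/L$ in $D$ satisfies $\|F_\theta-F\|_{L^2(D)}\ge\varepsilon$.
\item[(ii)] Let $V$ be any conservative part of $F$ on $D$ with $\|V\|_{L^2(D)}\le L$. Let $H\in C^2(\overline D)$ satisfy $H(0)=0$, $\|D^2H\|\le L$ and $x\cdot\nabla H\ge|x|^2/L$. Then $\int_D(V\cdot\nabla H)^2\ge\varepsilon$.
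\end{enumerate}
\end{corollary}

\begin{proof}
Take $F\notin\mathcal W(D,1/L)$. A sequence of $L$-Lipschitz fields that converges in $L^2(D)$ also converges in $C^\alpha(\overline D)$. This proves (i).

For (ii), suppose that the integral tends to zero along a sequence $(V_k,H_k)$. The differences $V_k-V_1$ are harmonic gradients bounded in $L^2$. Along a subsequence, $V_k$ converges locally uniformly to a conservative part $V$, and $H_k\to H$ in $C^1(\overline D)$. In the limit, $V\cdot\nabla H=0$, the origin is the only critical point of $H$, and $|x|^2/(2L)\le H\le L|x|^2/2$. So the restriction of $H$ to $\{H<1/(2L)\}$ is a well of radius $1/L$, a contradiction.
\end{proof}

These bounds do not depend on the width or depth of the network. They also apply to many stable systems. Indeed, the condition $DF+DF^{\T}<0$ on $\overline D$ is open, so the corollary covers an open and dense subset of the contracting fields.

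\section{Summary and conclusions}\label{sec:summary}

We asked when Helmholtz's theorem produces an energy that certifies stability, with every splitting allowed. The answer has three parts.

\smallskip
\noindent\textit{(i) Linearized error dynamics.} For bounded coefficients, a quadratic certificate exists exactly when the system is uniformly exponentially stable and its divergence is uniformly negative. It is given by Eq.~\eqref{eq:P}, and for $n\ge2$ it is not unique.

\smallskip
\noindent\textit{(ii) Finite order.} At a point of nonzero curl of a smooth field, a definite Hamiltonian satisfies the conservation law to any prescribed order. No finite Taylor expansion there can reveal an obstruction.

\smallskip
\noindent\textit{(iii) Exact nonlinear Hamiltonians.} For $n\ge3$, generic smooth fields have no smooth Hamiltonian with a nondegenerate minimum. In odd dimensions the absence of a well of prescribed size holds on an open and dense set, and it limits the accuracy of single-well networks with Helmholtz structure and fixed regularity bounds.

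\smallskip
Some questions remain open. We have not decided whether the unperturbed neuron~\eqref{eq:HR} has a definite nonlinear Hamiltonian. Nor do we know whether, for analytic fields, the series of Theorem~\ref{thm:formal} can be chosen to converge. Finally, our nonlinear results concern autonomous fields and frozen error systems. Nonlinear Hamiltonians transported along a chaotic trajectory, in the sense of Definition~\ref{def:sync}, are not covered.

\end{document}
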